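# On the Minimax Regret of Distributed Multi-player Bandits with Abrupt Changes and Drifting Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the regret of non-communicating players in an abruptly changing multiarmed bandit (MAB) must depend on the minimum gap $\Delta$ between mean rewards. For $\Upsilon$ breakpoints and a fixed gap, Wei and Srivastava obtained regret $O(\sqrt{\Upsilon T}\ln T)$. Their SW-DLP algorithm keeps this guarantee when the players' clocks drift. We determine the minimax regret under an arbitrarily small constant drift, for a fixed number of arms. Without shared randomness it is $\Theta(\min\{\sqrt{\Upsilon T}/\Delta,\,T\})$. With shared randomness it is $\min\{\sqrt{\Upsilon T/\Delta},\,\Upsilon^{1/3}T^{2/3}\}$ up to logarithmic factors. Thus the logarithm in their bound can be removed, but under drift their gap assumption cannot, although a central planner does not need it.

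## I. Introduction

Radios that share a spectrum, and robots that share foraging sites, often have to divide changing resources among themselves without exchanging messages. Such devices also have no direct way to resynchronize their clocks. A policy intended for long horizons should therefore tolerate some drift.

The distributed multi-player MAB problem models this task. Wei and Srivastava [1] study it with abruptly changing means and unobserved collisions; see also [2, Sec. 5.1.2]. For $O(T^\nu)$ breakpoints, their algorithms RR-SW-UCB# and SW-DLP have group regret $O(T^{(1+\nu)/2}\ln T)$, provided that any two means differ by at least $\Delta$. The first algorithm needs a common clock and the second does not.

In stationary environments, Gai and Krishnamachari [3] obtain logarithmic regret by sending player $k$ to the $k$-th best arm. Bubeck and Budzinski [4] identify a topological obstruction to coordination. They, and Bubeck, Budzinski and Sellke [5], nevertheless obtain regret $O(\sqrt{T\ln T})$ with no gap assumption, using exact clocks and shared randomness. Liu and Sellke [6] derive gap-dependent trade-offs from the same obstruction. Unsynchronized players are treated in [7], [8], and adversarial rewards in [9], in models where collisions affect the feedback.

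For a single player, Garivier and Moulines [10] show that breakpoints force regret of order $\sqrt T$ even when gaps are fixed. In the other direction, Exp3.S [11], run on sets of arms, gives a central planner regret $O(\sqrt{\Upsilon T\ln T})$ whatever the gaps. Lower bounds that also apply to a planner therefore cannot explain the role of $\Delta$ in [1].

We make two contributions. First, without shared randomness, drift forces regret of order $\sqrt{\Upsilon T}/\Delta$, and a deterministic algorithm attains this order. Second, shared randomness improves the factor $1/\Delta$ to $1/\sqrt\Delta$ and no further. When the gap assumption is dropped, the optimal exponent $(1+\nu)/2$ becomes $1$ in the first case and $(2+\nu)/3$ in the second.

Section II states the model, and Section III proves the estimate behind both lower bounds. Sections IV and V treat policies without and with shared randomness. Section VI compares the rates, and Section VII concludes.

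## II. Background & Problem Description

### A. The multi-player MAB problem with drifting clocks

There are $N$ arms and $M$ indexed players, with $2\le M<N$. We write $[n]=\{1,\dots,n\}$. The mean vectors $\mu(t)\in[0,1]^N$, $t\in[T]$, are fixed in advance. They change at no more than $\Upsilon$ *breakpoints*, where $1\le\Upsilon\le T$. Any two coordinates of $\mu(t)$ differ by at least $\Delta$, and $\Delta=0$ means that no gap is assumed.

A player that selects arm $i$ observes a Bernoulli variable of mean $\mu_i(t)$, whether or not it collides. As in [6], observations are independent across times and players. An arm pays only when exactly one player selects it. The regret of a step is the sum of the $M$ largest means minus the sum of the means of the paying arms. The group regret is the expected total over all steps.

At each step, each player's clock either *ticks* or *skips*. At a tick, the selected arm and the observation are appended to the player's record. At a skip, the record is unchanged. A player's selection is a function of its record, an independent private seed and, if allowed, a seed shared by all players. A skip thus keeps the player on its arm for one extra step without its knowledge.

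Skips are fixed in advance, and two skips of the same player are at least $\kappa$ steps apart, for an integer $\kappa\ge2$. The drift rate is therefore at most $1/\kappa$. Exact clocks, as in [1], are a special case.

An *instance* consists of the means and the skips. The players know $N,M,T,\Upsilon,\Delta$ and $\kappa$. Let $R_{\rm priv}$ and $R_{\rm sh}$ denote the minimax group regret without and with a shared seed.

### B. SW-DLP under drift

In SW-DLP, player $k$ tracks the $k$-th best arm using a sliding window of its own observations. Call a selection of any other arm a *mistake*. We use two facts about any policy.

- The regret of a step is at most twice the number of players making a mistake.
- A player makes at most $2m+\Upsilon+1$ mistakes if it makes $m$ mistakes at ticks. Indeed, a mistake at a skip is repeated at the next step, which is a tick, unless a breakpoint or the horizon intervenes.

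The analysis of SW-DLP in [1] counts mistakes player by player, so it survives drift. For window length $\lambda t^\alpha$, the estimate in [1, Lemma 1], which is adapted there to SW-DLP, has leading terms of order
$$\frac{T^{1-\alpha}\ln T}{\lambda\Delta^2}+\lambda\Upsilon T^\alpha .$$
Balancing them gives $\sqrt{\Upsilon T\ln T}/\Delta$.

## III. The Cost of Handing Over an Arm

In this section we show that it is expensive to pass an arm from one player to another. Informally, a player can watch another player's arm only by colliding. With regret $R$ over $L$ steps, it can date a change of size $\delta$ in that arm only to within $L/(R\delta^2)$ steps. Drift prevents the others from predicting when it will react.

Throughout the lower bounds, assume $\Upsilon\ge2$ and $T\ge56\kappa\Upsilon$, and set
$$G=\Big\lfloor\frac{\Upsilon+1}{3}\Big\rfloor,\qquad W=\Big\lfloor\frac{T}{7\kappa G}\Big\rfloor,\qquad L=\kappa W,\qquad c=10^{-5}.$$
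Since $\Upsilon/4\le G\le\Upsilon/2$, we have
$$W\ge16,\qquad GW\ge\frac{T}{8\kappa},\qquad G\sqrt L\ge\sqrt{\Upsilon T/32}.\tag{1}$$
All mean vectors in the lower bounds lie in $[1/4,3/4]^N$. Arm $j$ is *$\theta$-prominent* in $x$ if $x_j$ exceeds the $(M+1)$-th largest coordinate by at least $\theta>0$.

**Lemma 1.** *Suppose that the players select independently, player $k$ selects arm $j$ with probability $p_j^k$, and the expected regret of the step is $\ell$. Let $j$ be $\theta$-prominent. Then:*

*(i) $\min\{p_j^k,1-p_j^k\}\le\ell/\theta$ for every $k$;*

*(ii) if $\ell\le\theta/4$, then $p_j^k\ge3/4$ for some $k$;*

*(iii) $p_i^kp_i^{k'}\le2\ell$ for every arm $i$ and all $k\ne k'$.*

*Proof.* Let $a$ be the probability that exactly one player selects $j$. Then $\ell\ge\theta(1-a)$. Given the other selections, at most one of the events "$k$ selects $j$" and its complement leaves exactly one player on $j$. Hence $a\le\max\{p_j^k,1-p_j^k\}$, which gives (i).

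If (ii) fails, then every $p_j^k\le1/4$ by (i). With $s=\sum_kp_j^k$, we get $a\le\frac43se^{-s}<\frac12$, contradicting $a\ge3/4$.

For (iii), a collision leaves at most $M-2$ paying arms and so costs at least $1/2$. ∎

We build random instances by concatenating two kinds of pieces.

- A *stretch* $x^n$ consists of $n$ steps with means $x$ and no skips.
- A *phase* $\langle x,u\rangle$, with $u\ge L$, consists of $u$ steps with means $x$, in which player $k$ skips steps $\kappa,2\kappa,\dots,d_k\kappa$. The $d_k$ are independent, uniform on $\{0,\dots,W-1\}$, and drawn afresh for each phase.

Fix a policy and condition on its shared seed, if it has one. The players' selections are then independent. For a concatenation $\Pi$, we use the following notation.

- $p_j^k(\Pi)$ is the probability that $k$ selects $j$ at the step after $\Pi$.
- $\ell(\Pi)$ is the expected regret of that step if the means remain unchanged.
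- $\mathcal R(\Pi,y)$ is the expected regret incurred in a phase $\langle y,3L\rangle$ that follows $\Pi$.

All skips of a phase occur in its first $L$ steps, so
$$\sum_{u=L}^{3L-1}\ell(\Pi\langle y,u\rangle)\le\mathcal R(\Pi,y).\tag{2}$$

The next lemma changes a rarely sampled arm, as in [10], and compares two different times for the change.

**Lemma 2.** *Let $x$ and $y$ differ only at arm $i$, by at most $\delta$, and let $j$ be $\theta$-prominent in $y$. Let $\Pi$ end with a phase $\langle x,u\rangle$, and suppose that $p_j^k(\Pi)>1/2$ and $p_i^k(\Pi)\le q$. If a positive integer $h$ satisfies*
$$h\le W/8,\qquad192\,hq\delta^2\le1,\qquad\mathcal R(\Pi,y)<\theta h/4,\tag{3}$$
*then $p_j^k(\Pi\langle y,u'\rangle)>1/2$ for all $u'\in[L,2L]$.*

*Proof.* **Step 1:** Let $P_{m,n}$ be the law of player $k$'s private seed and record after the part of $\Pi$ preceding its last phase, then $m$ ticks under $x$, then $n$ ticks under $y$. We include the earlier skips in the sample space. Let $F(m,n)$ be the probability that the player next selects $j$. Let $f(m)$ be the probability that it next selects $i$ under $P_{m,0}$.

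The Bernoulli divergence between $x_i$ and $y_i$ is at most $\delta^2/(y_i(1-y_i))\le6\delta^2$. The chain rule therefore gives
$$\mathrm{KL}(P_{m+v,n}\,\|\,P_{m,n+v})\le6\delta^2\sum_{a=0}^{v-1}f(m+a).\tag{4}$$

**Step 2:** Put $\Phi(n)=\frac1W\sum_{d=0}^{W-1}F(u-d,n)$, and let $0\le v\le h$. For $d\ge v$, pair the term $F(u-d,n+v)$ of $\Phi(n+v)$ with the term $F(u-d+v,n)$ of $\Phi(n)$. The unpaired terms contribute at most $v/W$ to the difference. For the paired terms, note that
$$\frac1W\sum_{d=v}^{W-1}\sum_{a=0}^{v-1}f(u-d+a)\le\frac vW\sum_{d=0}^{W-1}f(u-d)=v\,p_i^k(\Pi)\le vq .$$
By (4), Pinsker's inequality and Jensen's inequality,
$$|\Phi(n+v)-\Phi(n)|\le\frac vW+\sqrt{3vq\delta^2}\le\frac14 .$$

**Step 3:** Let $g(s)$ be the probability that $k$ selects $j$ after $s$ steps of the new phase. Then $g(s)=\mathbb E\,\Phi(n(s))$, where $n(s)$ counts the ticks among those steps. Since $0\le n(s+v)-n(s)\le v$, we have $|g(s+v)-g(s)|\le1/4$ for $0\le v\le h$.

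Suppose that $g(s)\le1/2$ for some $s\le2L$, and let $s_0\ge1$ be the first such value. Comparing with $g(s_0-1)$ and $g(s_0)$ shows that $g(s)\in[1/4,3/4]$ for $s_0\le s<s_0+h$. By Lemma 1(i), these $h$ steps cost at least $\theta h/4$, contradicting (3). ∎

Call an instance *short* if it has at most $7L$ steps, at most two breakpoints, and no skips in its last $\kappa$ steps.

**Lemma 3.** *Consider either class of policies. If every policy in the class has regret greater than $R$ on some short instance, then the minimax regret of the class is at least $GR$.*

*Proof.* Given a policy, choose $G$ short instances one after another. Once the earlier ones are fixed, absorb each player's table of potential observations on them into its private seed. The continuation is a policy in the same class, so some short instance adds regret greater than $R$.

The concatenation respects the spacing of skips. It has at most $7LG\le T$ steps and $3G-1\le\Upsilon$ breakpoints. Extend it to length $T$ with unchanged means. ∎

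## IV. Minimax Regret without Shared Randomness

### A. The lower bound

**Theorem 4.** *There is an absolute constant $c_1>0$ such that, for $\Upsilon\ge2$, $T\ge56\kappa\Upsilon$ and $0<\Delta\le1/(32N)$,*
$$R_{\rm priv}\ge c_1\min\Big\{\frac{\sqrt{\Upsilon T}}{\Delta},\ \frac T\kappa\Big\}.$$

*Proof.* Let $R=c\min\{\sqrt L/\Delta,W\}$, and suppose that a policy has regret at most $R$ on every short instance. By (1) and Lemma 3, it suffices to reach a contradiction. We show that $M+1$ arms must have distinct permanent holders. This final pigeonhole argument follows the stationary obstruction in [4], [6].

**Step 1 (mean vectors).** All means have the form $1/2+a\Delta$ with $a$ an integer. Arm $j$ is *high* when $a=2(\lfloor1/(8\Delta)\rfloor-j)$ and *low* when $a=-2j$. High means lie in $[5/8,3/4]$, and low means lie in $[7/16,1/2)$.

For $i\in[M+1]$, let $x^{(i)}$ have the arms of $[M+1]\setminus\{i\}$ high and all others low. Join $x^{(i)}$ to $x^{(i')}$ by first lowering arm $i'$ and then raising arm $i$. The moving arm visits the odd values of $a$ between its endpoints.

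Every vector on this path has gaps at least $\Delta$, and consecutive vectors differ at one arm by at most $2\Delta$. At most $M$ coordinates ever exceed $1/2$. Hence each $j\in[M+1]\setminus\{i,i'\}$ is $\frac18$-prominent along the whole path.

**Step 2 (holders).** Let $j$ be $\frac18$-prominent in $y$. Let $\Pi$ be empty or a single piece of length at most $2L$, so that $\mathcal R(\Pi,y)\le R$.

The function $g(u)=p_j^k(\Pi\langle y,u\rangle)$ is a moving average of $W$ probabilities, so $|g(u+1)-g(u)|\le1/W$. If $g(u)\in[3/8,5/8]$ for some $u\in[L,2L]$, then $g$ stays in $[1/4,3/4]$ for at least $W/8$ steps. By Lemma 1(i), this costs at least $W/256>R$.

Thus $g>5/8$ throughout $[L,2L]$, or $g<3/8$ throughout. In the first case we say that *$k$ holds $j$ in $(\Pi,y)$*. No player holds two arms. By (2) and Lemma 1(ii), some player holds $j$.

**Step 3 (the past is forgotten).** Let $x,y$ be consecutive on a path from Step 1, with $j\in[M+1]\setminus\{i,i'\}$. For a given $d_k$, the concatenations $x^{n+1}\langle y,L\rangle$ and $x^n\langle y,L+1\rangle$ give player $k$ the same number of ticks. Their means differ at only one tick. By coupling, the two values of $p_j^k$ differ by at most $2\Delta<1/4$.

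By Step 2, whether $k$ holds $j$ in $(x^n,y)$ is therefore the same for all $0\le n\le2L$. For a single player, $\langle x,u\rangle$ is a mixture of the stretches $x^{u-d}$. Hence, for $u\in[L,2L]$, player $k$ holds $j$ in $(\langle x,u\rangle,y)$ if and only if it holds $j$ in $(\emptyset,y)$.

**Step 4 (holders persist).** Suppose that $k$ holds $j$ in $(\emptyset,x)$. By (2), some $u\in[L,2L)$ has $\ell(\langle x,u\rangle)\le R/L$. By Lemma 1(i), player $k$ then selects the moving arm with probability at most $q=8R/L$.

Apply Lemma 2 with $\theta=1/8$, $\delta=2\Delta$ and $h=\lfloor32R\rfloor+1$. Conditions (3) hold because
$$h\le32cW+1\le\frac W8,\qquad192hq\delta^2\le6144(32c^2+c)<1,\qquad R<\frac h{32}.$$
So $k$ holds $j$ in $(\langle x,u\rangle,y)$, and by Step 3 also in $(\emptyset,y)$.

**Step 5 (pigeonhole).** Following the paths, each $j\in[M+1]$ has a player $o(j)$ that holds it in $(\emptyset,x^{(i)})$ for every $i\ne j$. Given $j\ne j'$, choose $i\in[M+1]\setminus\{j,j'\}$, which is possible because $M\ge2$. No player holds two arms in $(\emptyset,x^{(i)})$, so $o(j)\ne o(j')$. This requires $M+1$ players, a contradiction. ∎

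### B. The Test-and-Keep algorithm

A *test* by player $k$ samples every arm $\lceil2\Delta^{-2}\ln(20N)\rceil$ times and returns the arm with the $k$-th largest empirical mean. Let $D$ be its length in ticks, and let $J=\lceil\sqrt{T/(\Upsilon D)}\rceil$.

**Algorithm 1 (Test-and-Keep).** Store an arbitrary arm. In each block of $JD$ ticks:

1. Run tests one after another.
2. As soon as more than half of the tests run in this block have returned the stored arm, stop testing. Select the stored arm for the rest of the block.
3. If this has not happened after $J$ tests, store the arm returned most often.

### C. Analysis of Test-and-Keep

**Theorem 5.** *For every $\kappa\ge2$ and $\Delta>0$, Algorithm 1 has group regret $O\big(M\sqrt{N\ln N}\,\sqrt{\Upsilon T}/\Delta\big)$.*

*Proof.* We may assume $T\ge\Upsilon D$, since otherwise the trivial bound $MT$ suffices. Consider a block with constant means. By Hoeffding's inequality, each test is correct with probability at least $0.9$. The correct arm therefore lacks a strict majority of $n$ tests with probability at most $e^{-0.32n}\le(3/4)^n$.

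If the stored arm is correct, the expected number of tests is at most $4$, and the arm is replaced with probability at most $(3/4)^J$. If it is wrong, it ever gains a majority with probability at most $1/9$, by the gambler's ruin formula. The block then ends with a wrong stored arm with probability at most $1/9+3/4<7/8$.

Hence the $m$-th complete block of a stationary segment begins with a wrong arm with probability at most $(7/8)^{m-1}+8(3/4)^J$. Since $J(3/4)^J<2$, this block contains at most $20D+(7/8)^{m-1}JD$ mistaken ticks in expectation. Each segment also meets at most two incomplete blocks. The expected number of mistaken ticks is thus at most
$$20T/J+10(\Upsilon+1)JD=O(\sqrt{\Upsilon TD}).$$
The two facts in Section II-B complete the proof. ∎

## V. Minimax Regret with Shared Randomness

### A. The lower bound

A shared seed lets the players change holders at a random place along the paths of Theorem 4, so that proof no longer applies. We instead make two changes in the two possible orders. The orders lead to different assignments, and drift prevents the players from agreeing on which order occurred. The last step is a chain of indistinguishable executions, a standard device in distributed computing [12].

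**Theorem 6.** *There is an absolute constant $c_2>0$ such that, for $\Upsilon\ge2$, $T\ge56\kappa\Upsilon$ and $0\le\Delta\le1/(4N)$,*
$$R_{\rm sh}\ge c_2\min\Big\{\sqrt{\frac{\Upsilon T}{\Delta}},\ \frac{\Upsilon^{1/3}T^{2/3}}{N\kappa\ln T}\Big\}.$$

*Proof.* Set
$$r=\max\Big\{\Delta,\frac{(\Upsilon/T)^{1/3}}{4N}\Big\},\qquad R=c\min\Big\{\sqrt{\frac Lr},\ \frac{rW}{\ln(2L)}\Big\}.$$
By (1), $GR$ is at least a constant times $\min\{\sqrt{\Upsilon T/r},\,rT/(\kappa\ln T)\}$, and hence at least a constant times the minimum in the theorem. By Lemma 3, it suffices to rule out a policy with regret at most $R$ on every short instance.

**Step 1 (instances).** Define $z$ by
$$z_j=\tfrac12+jr\ \ (j\le M),\qquad z_{M+1}=\tfrac12,\qquad z_j=\tfrac12-jr\ \ (j>M+1).$$
For $i\in\{1,2\}$, obtain $z^{(i)}$ by dropping arm $i$ to $\frac12-ir$. Obtain $z^*$ by dropping both arms. All four vectors have gaps at least $r$, so their $M$ best arms are $r$-prominent. Arm $M+1$ is among the best in $z^{(1)}$, $z^{(2)}$ and $z^*$.

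Draw $u_0,u_1,u_2$ independently and uniformly from the integers in $[L,2L)$. Put
$$\Pi_0=\langle z,u_0\rangle,\qquad Z_{i,0}=\langle z^{(i)},u_1\rangle,\qquad\Pi_i=\Pi_0Z_{i,0}.$$
Let $n_1=u_1$ and $n_{a+1}=n_a-\lceil n_a/\kappa\rceil$. This sequence reaches zero at an index $b\le2\kappa\ln(2L)$. For $1\le a\le b$, let $Z_{i,a}$ be the stretch of $n_a$ steps with means $z^{(i)}$.

For $0\le a<b$, let $\tilde Z_{i,a}$ be a piece in which each player independently experiences $Z_{i,a}$ or $Z_{i,a+1}$, with equal probabilities. For $a=0$, it has $u_1$ steps, and each player has either the random skips of a phase or none. For $a\ge1$, it has $n_a$ steps, and each player either never skips or skips steps $1,\kappa+1,2\kappa+1,\dots$. Put
$$\Gamma_{i,a}=\Pi_0\,\tilde Z_{i,a}\,\langle z^*,u_2\rangle .$$
In all these concatenations, skips are at least $\kappa$ apart and independent across players. Extending the last phase to $3L$ steps gives a short instance.

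**Step 2 (fixing the seed).** Average over the shared seed and $u_0,u_1,u_2$. By (2) and the assumed regret bound:

- each of $\ell(\Pi_0),\ell(\Pi_1),\ell(\Pi_2)$ has mean at most $R/L$;
- each of $\mathcal R(\Pi_0,z^{(i)})$ and $\mathcal R(\Pi_i,z^*)$, for $i=1,2$, has mean at most $R$;
- $\sum_{i,a}\ell(\Gamma_{i,a})$ has mean at most $4\kappa\ln(2L)R/L\le4cr$.

Divide these eight quantities by their bounds and add them. The sum has mean at most $8$. We may therefore fix the seed and $u_0,u_1,u_2$ so that each quantity is at most eight times its bound. In particular,
$$\ell(\Pi_i)\le8R/L\le r/4\quad(i=0,1,2),\qquad\ell(\Gamma_{i,a})\le r/8 .\tag{5}$$

By Lemma 1(ii), after each $\Pi_i$ every one of the $M$ best arms has an *owner* who selects it with probability at least $3/4$. The owners are distinct. By Lemma 1(iii), any other player selects that arm with probability at most $q=24R/L$.

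**Step 3 (the order determines the assignment).** Take $\theta=r$, $\delta=4r$ and $h=\lfloor32R/r\rfloor+1$. Conditions (3) hold for all four transitions in Step 2, since
$$h\le32cW+1\le\frac W8,\qquad192hq\delta^2\le73728(32c^2+c)<1,\qquad8R<\frac{rh}4 .$$

Let $k_i$ own arm $i$ after $\Pi_0$, so that $k_1\ne k_2$. When arm $i$ drops, Lemma 2 shows that every other player still selects its own arm with probability above $1/2$ after $\Pi_i$. The owner of arm $M+1$ after $\Pi_i$ must therefore be $k_i$.

Next arm $3-i$ drops, and its owner is not $k_i$. A second application of Lemma 2 gives
$$p_{M+1}^{k_i}(\Pi_i\langle z^*,u_2\rangle)>1/2,\qquad i=1,2.\tag{6}$$

**Step 4 (drift erases the order).** Fix $i$, and let $g_a=p^{k_i}_{M+1}(\Pi_0Z_{i,a}\langle z^*,u_2\rangle)$. By construction,
$$p^{k_i}_{M+1}(\Gamma_{i,a})=(g_a+g_{a+1})/2 .$$
By (5) and Lemma 1(i), this number is at most $1/8$ or at least $7/8$. Hence $g_a>1/2$ implies $g_{a+1}\ge3/4$. Starting from (6), we obtain $g_b\ge3/4$.

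Both $Z_{1,b}$ and $Z_{2,b}$ are empty. Thus $k_1$ and $k_2$ each select arm $M+1$ with probability at least $3/4$ after $\Pi_0\langle z^*,u_2\rangle$. Each therefore does so with probability at least $3/8$ after $\Gamma_{1,b-1}$. Lemma 1(iii) and (5) give $9/64\le r/4$, which is false because $r\le1/12$. ∎

### B. The SW-Vote algorithm

We use the tree and the collision-free assignments of [5], with a variant of its random decision boundaries. The new component is a vote across time scales that keeps the players at adjacent nodes despite breakpoints and drift. Its thresholds are in the spirit of graded agreement [13].

**The tree.** Each node $v$ carries a set $A_v$ of accepted arms and a set $B_v$ of undecided arms. The root carries $(\emptyset,[N])$. A node $(A,B)$ with $B\neq\emptyset$ has one child for each nonempty proper subset $U\subset B$. This child carries
$$(A\cup U,\,B\setminus U),\qquad(A\cup U,\,\emptyset),\qquad\text{or}\qquad(A,\,U),$$
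according as $|A\cup U|$ is less than, equal to, or greater than $M$.

Internal nodes satisfy $|A|<M<|A|+|B|$. The depth is less than $N$, and there are at most $2^{N^2}$ nodes. Write $v\preceq v'$ if $v$ equals $v'$ or is an ancestor of it.

At each node, assign the players to $M$ distinct arms of $A_v\cup B_v$ that include $A_v$. Do this from the root down, so that an arm used at both a node and its parent keeps its player.

**Margins.** The shared seed gives each non-root node an independent weight $\xi_v$, uniform on $[1,2]$. If $v$ arises by splitting $U$ from $B$, its *gap* at $x$ is $\min_Ux-\max_{B\setminus U}x$. Its *value* is $\xi_v$ times its gap, and its *lead* is its value minus the largest value of a sibling.

Let $m_v(x)$ be the smallest lead among the non-root nodes $v'\preceq v$, with $m_{\rm root}=\infty$. For non-root $v$, this function is $8$-Lipschitz in the maximum norm. The nodes with $m_v(x)>0$ form a path from the root, the *path of $x$*. For $\epsilon>0$, let $v(x,\epsilon)$ be the deepest node with $m_v(x)>\epsilon$.

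**Parameters.** Set
$$\bar\Delta=\max\{\Delta,(\Upsilon/T)^{1/3}\},\qquad H=\sqrt{\frac{T}{\Upsilon\bar\Delta}},\qquad\epsilon_*=\frac1{H\bar\Delta}=\frac{\Upsilon H}{T}.$$
Then $T^{-1/2}\le\epsilon_*\le\bar\Delta\le1$, and $\epsilon_*=\bar\Delta$ whenever $\bar\Delta>\Delta$. Use scales $\epsilon_j=2^{-j}$ for $0\le j\le\Lambda$, where $\epsilon_*\le\epsilon_\Lambda<2\epsilon_*$. Let
$$\beta=5\ln(NT),\qquad K=\lceil200N^2(N^2+\beta)\rceil,$$
$$D_j=N\lceil\beta/\epsilon_j^2\rceil,\qquad\tau_j=\lceil40N^2\beta H/\epsilon_j\rceil .$$
Since $1/\epsilon_j\le H$, we have $D_j\le\tau_j/(20N)$.

**Probes.** A *probe of scale $j$* proceeds in sweeps of $N$ ticks, sampling each arm once per sweep. After sweep $n$, it computes $v(\hat x,8\sigma_n)$, where $\hat x$ is its empirical mean vector and $\sigma_n=\sqrt{\beta/n}$. It stops if this node is a leaf or if $\sigma_n\le\epsilon_j$. The final node is its *vote*. A probe lasts at most $D_j$ ticks.

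**Algorithm 2 (SW-Vote).** Each player does the following.

1. For each scale $j$, divide its ticks into blocks of length $\tau_j$. In each block, launch one probe of scale $j$ at a private uniform position among the first $\tau_j-D_j$ ticks.
2. While any probe is running, select arm $1+(n\bmod N)$ at local tick $n$. All running probes use the observation.
3. For each scale, store the votes of the last $K$ completed blocks, counting missing votes as the root. Let $S_j(v)$ be the fraction of these votes that are $\succeq v$, and $S'_j(v)$ the fraction comparable with $v$. Put
$$\mathrm{score}(v)=\max_j\min\{S'_0(v),\dots,S'_{j-1}(v),S_j(v)\}.$$
4. When no probe is running, select its assigned arm at the deepest node satisfying
$$\mathrm{score}(v)\ge\tfrac12+\mathrm{depth}(v)/(2N).\tag{7}$$

A node thus needs support at some scale. Any coarser scale, whose window is shorter, can overrule that support.

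### C. Analysis of SW-Vote

Below, $O_N(\cdot)$ hides factors polynomial in $N$. Let $\varrho_v(x)=\max_{B_v}x-\min_{B_v}x$, with $\varrho_v=0$ at leaves. The first lemma adapts the corresponding estimates of [5].

**Lemma 7.** *Fix a mean vector $x$.*

*(i) Let $v$ be on the path of $x$. If all players use one node, or two adjacent nodes, in the subtree rooted at $v$, then the regret of the step is at most $M\varrho_v(x)$.*

*(ii) $\mathbb E\,\varrho_{v(x,\epsilon)}(x)\le4N^4\epsilon$.*

*Proof.* (i) An arm used at both nodes has the same player at both. So there is no collision, every arm of $A_v$ is selected, and the other selected arms lie in $B_v$. Every split on the path of $x$ has nonnegative gap, because a sorted split is always available. Hence some optimal set also consists of $A_v$ and arms of $B_v$, and the bound follows.

(ii) Fix an internal node $v$ and write $\varrho=\varrho_v(x)$. We have $v(x,\epsilon)=v$ exactly when $m_v(x)>\epsilon$ and the two largest values among the children of $v$ differ by at most $\epsilon$. These two events are independent. Let $p$ be the probability of the second. We claim that $\varrho p\le4N^3\epsilon$, which is clear if $\varrho\le2N\epsilon$.

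Suppose that $\varrho>2N\epsilon$. Fewer than $N$ children have positive gap, and one has gap at least $\varrho/N$. On the second event, both leading children have positive gap, and the first has gap at least $\varrho/(2N)$. For a fixed such pair, the values are within $\epsilon$ with probability at most $4N\epsilon/\varrho$. A union bound over pairs proves the claim.

Finally, $\sum_v\mathbb P(m_v(x)>\epsilon)\le N$, because these nodes form a path. ∎

**Lemma 8.** *Run a probe of scale $j$ under constant means $x$ with gaps at least $\Delta$. Except with probability $O((NT)^{-8})$, its vote lies on the path of $x$ and is $\succeq v(x,16\epsilon_j)$. Its expected length, averaged also over the weights, is $O_N(\beta/(\epsilon_j\bar\Delta))$.*

*Proof.* By Hoeffding's inequality, $\|\hat x-x\|_\infty\le\sigma_n$ at every sweep, except with probability $2N\lceil\beta T\rceil e^{-2\beta}$. On this event, the Lipschitz property shows that $v(\hat x,8\sigma_n)$ lies on the path of $x$ and is $\succeq v(x,16\sigma_n)$. Either stopping condition then gives the first claim.

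If $\bar\Delta>\Delta$, then $\epsilon_j\ge\bar\Delta$, and the bound $D_j$ on the length suffices. Otherwise, every internal node has $\varrho_v(x)\ge\Delta=\bar\Delta$. By Lemma 7(ii) and Markov's inequality, $v(x,16\sigma_n)$ is internal with probability at most $64N^4\sigma_n/\bar\Delta$. On the event above, the probe continues past sweep $n$ only if this node is internal. Summing over $n<\lceil\beta/\epsilon_j^2\rceil$ gives the second claim. ∎

For each probe, define an *ideal* copy. From the first breakpoint after its launch, the copy receives fresh samples whose means are those at the launch. The probe is *spoiled* if its copy uses any fresh sample. An unspoiled probe coincides with its copy.

**Lemma 9.** *Let $\kappa\ge20N$, fix a time $t$, and compute all scores from ideal votes. With probability $1-O(T^{-2})$, the players choose a single node or two adjacent nodes.*

*Proof.* **Step 1 (the fractions agree).** Condition on the weights. Extend every clock to tick at all times $s\le0$, with fictitious probes that vote for the root. The law $Q_{j,s}$ of an ideal vote of scale $j$ launched at time $s$ is the same for all players.

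Fix a player and a scale. Its $K$ stored votes are independent, because their probes use disjoint blocks. Their average law is the average of $Q_{j,s}$ over the set $I$ of possible launch times in those blocks, where $|I|=K(\tau_j-D_j)$.

Compare $I$ with $I^*=\{t-K\tau_j,\dots,t-1\}$, which does not depend on the player. The set $I$ lies within the last $(K+1)\tau_j-1$ ticks, and $I^*$ contains at most $K\tau_j/\kappa+1$ skips. Thus $|I\setminus I^*|\le\tau_j+K\tau_j/\kappa$. The uniform laws on $I$ and $I^*$ are at total variation distance
$$1-\frac{|I\cap I^*|}{K\tau_j}\le\frac{D_j}{\tau_j}+\frac1K+\frac1\kappa\le\frac3{20N}.$$

By Hoeffding's inequality, each $S_j(v)$ or $S'_j(v)$ is within $1/(20N)$ of its mean, except with probability $2e^{-N^2-\beta}$. Take a union bound over players, scales and nodes. With probability $1-O(T^{-2})$, corresponding fractions of any two players differ by at most $2/(5N)$. The same then holds for their scores.

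**Step 2 (high scores lie on a path).** The root has score $1$, and a parent's score is at least its child's. Suppose that one player gives both $v$ and $v'$ scores above $1/2$, attained at scales $j\le j'$ respectively. Then $S_j(v)>1/2$ and $S'_j(v')>1/2$. Some vote is therefore both $\succeq v$ and comparable with $v'$, so $v$ and $v'$ are comparable. In particular, the deepest node satisfying (7) is unique.

**Step 3 (the choices are adjacent).** Suppose that one player chooses $v$, of depth $d\ge1$. By Step 1, any other player gives $v$ a score above $\frac12+\frac{d-1}{2N}$. For that player, the parent of $v$ satisfies (7). Its choice therefore has depth at least $d-1$, and by Step 2 it is comparable with $v$.

By symmetry, any two choices are equal or adjacent. A tree has no triangles, so at most two nodes are chosen. ∎

**Theorem 10.** *For $\kappa\ge20N$, $T\ge2$ and every $\Delta\ge0$, Algorithm 2 has group regret*
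$$O_N\Big(\min\Big\{\sqrt{\frac{\Upsilon T}{\Delta}},\ \Upsilon^{1/3}T^{2/3}\Big\}\ln^3T\Big).$$

*Proof.* The minimum equals $\Upsilon H$. A probe of scale $j$ ceases to be running or stored within $w_j=2(K+1)\tau_j$ steps of its launch. We charge regret $M$ to every step counted in Steps 1 and 2.

**Step 1 (unspoiled probes).** A player launches at most $T\epsilon_j/H+1$ probes of scale $j$, and each tick accounts for at most two steps. By Lemma 8 and $1/(\epsilon_j\bar\Delta)\le H$, the expected number of steps occupied by its unspoiled probes of this scale is
$$O_N\Big(\beta\Big(\frac{T}{H\bar\Delta}+H\Big)\Big)=O_N(\beta\Upsilon H).$$

**Step 2 (spoiled probes).** Fix a player, a scale $j$ and a breakpoint. Let $Y$ be the length of an ideal probe under the means of the preceding segment. A probe launched at the $m$-th last tick of that segment is spoiled with probability $\mathbb P(Y>m)$.

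Each tick is a launch with probability at most $2/\tau_j$. The breakpoint therefore spoils at most $2\,\mathbb EY/\tau_j$ probes in expectation. The expected number of steps during which they are running or stored is $O(K\,\mathbb EY)=O_N(\beta^2H)$.

**Step 3 (the remaining steps).** The failure events of Lemmas 8 and 9 contribute $O_N(1)$ regret in total, so we exclude them. At a step not counted above, nobody is probing and all stored votes are ideal.

Let $j(t)$ be the largest scale $j$ such that $t>w_j$ and the means are constant on $[t-w_j,t]$. At most $(\Upsilon+1)w_0=O_N(\beta^2\Upsilon H)$ steps have no such scale.

Suppose that $j(t)=j$, and let $v^*=v(\mu(t),16\epsilon_j)$. By Lemma 8, all stored votes of scales at most $j$ lie on the path of $\mu(t)$, and those of scale $j$ are $\succeq v^*$. Every player thus gives $v^*$ score $1$ and chooses a node in its subtree. By Lemmas 9 and 7, the step contributes $O_N(\epsilon_j)$ to the expected regret.

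For $j<\Lambda$, at most $(\Upsilon+1)w_{j+1}$ steps have $j(t)=j$, and together they contribute $O_N(\beta^2\Upsilon H)$. The steps with $j(t)=\Lambda$ contribute $O_N(T\epsilon_*)=O_N(\Upsilon H)$.

Summing over players, breakpoints and the $O(\ln T)$ scales completes the proof. ∎

**Remark 1 (Comparison of the two lower bounds).** In both proofs, Lemma 2 forbids handing over a $\theta$-prominent arm when the regret over $L$ steps is well below $\sqrt{\theta L}/\Delta$. Without shared randomness, some handover with constant $\theta$ is unavoidable. With shared randomness, the handover that we force has $\theta$ of order $\Delta$. This accounts for the two powers of the gap.

## VI. Illustration of the Rates

Fix $N$ and $\kappa\ge20N$. Let $\Upsilon=T^\nu$ and $\Delta=T^{-\gamma}$, with $0<\nu<1$ and $\gamma>0$. The table gives the exponent of $T$ in the regret. Its two middle rows are the minimax exponents established here.

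| Setting | Exponent | $\nu=0.3,\ \gamma=0.1$ | No gap assumed |
|---|---|---|---|
| Bound of [1] with fixed $\lambda$ | $\min\{\frac{1+\nu}2+2\gamma,\,1\}$ | $0.85$ | $1$ |
| No shared randomness (Theorems 4, 5) | $\min\{\frac{1+\nu}2+\gamma,\,1\}$ | $0.75$ | $1$ |
| Shared randomness (Theorems 6, 10) | $\min\{\frac{1+\nu+\gamma}2,\,\frac{2+\nu}3\}$ | $0.70$ | $\frac{2+\nu}3$ |
| Central planner [11] | $\frac{1+\nu}2$ | $0.65$ | $\frac{1+\nu}2$ |

The lower bounds do not require constant drift. For example, Theorem 4 gives the full rate $\sqrt{\Upsilon T}/\Delta$ once $1/\kappa\ge\sqrt{\Upsilon/T}/\Delta$. In the regime of [1], where $\Delta$ is fixed and $\Upsilon=o(T)$, this threshold tends to zero.

## VII. Conclusion and Future Directions

We determined how the minimax group regret depends on the horizon, the number of breakpoints and the gap when clocks may drift. Without shared randomness, the tuned leading terms of [1] can be improved by a factor $\sqrt{\ln T}$ and by no more. Shared randomness halves the exponent of the gap, but does not recover the centralized rate.

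The lower bounds use both drift and the independence of the players' observations, and we do not claim them for exact clocks. The upper bounds hold for exact clocks as well. The sharp dependence on $M$, $N$ and $\kappa$, and the logarithmic factors separating Theorems 6 and 10, are not settled here.
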